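# The Sign of a Spurious Path in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a linear model, each path contributes to the covariance of $X$ and $Y$ with the product of the signs of its edges. We ask whether any non-parametric path analysis can keep this rule. For treks the answer is yes. For paths it is no: there is a fully specified model, with monotone mechanisms, in which every additive decomposition of the spurious covariance can give a path $X\leftarrow Z\to Y$ the wrong sign. We characterize the covariate diagrams on which such paths can always be signed correctly. They are the diagrams with no asteroidal triple of roots. We also give node-wise conditions under which Wright's sum of products holds exactly in a non-linear model, with intermediate slopes as coefficients.

## 1 INTRODUCTION

Path analysis is used to judge the direction of a mechanism as well as its size. If education raises both a decision $X$ and an outcome $Y$, an analyst expects the path $X\leftarrow\text{education}\to Y$ to add to their covariance. In linear models this is guaranteed by the formula of Wright [1934],

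$$\mathrm{Cov}(X,Y)=\sum_{l}\mathrm{Var}(top(l))\prod_{e\in l}\alpha_e, \tag{1}$$

where $l$ ranges over the unblocked paths, $top(l)$ is the node of $l$ with no incoming edge on $l$, and $\alpha_e$ is the coefficient of edge $e$.

Zhang and Bareinboim [2018] extended the sum in Eq. 1 to arbitrary structural causal models (SCMs). They first divide the spurious covariance among *treks*, which may visit a node twice, and then collect the treks into paths. The signs need not survive. In their standard fairness model, let $Z$ be uniform on $\{0,1,2\}$ and let

$$W\leftarrow Z,\qquad X\leftarrow 1\{Z=2\},\qquad Y\leftarrow 1\{W+\min(Z,1)\ge2\}.$$

Every mechanism is non-decreasing. Yet their Eq. 18 gives the path $X\leftarrow Z\to Y$ the share $\mathrm{Cov}(1\{Z=2\},\tfrac13 1\{Z=1\})=-\tfrac1{27}$. Would a better definition always get the signs right?

Earlier results do not settle this. Signed diagrams determine the sign of a whole association when the relevant paths agree [Wellman, 1990; VanderWeele and Robins, 2010]. Plečko and Bareinboim [2023] divide spurious variation among exogenous sources, without separating the paths out of a source. Miles [2023] proposed a sign criterion for indirect effects. Díaz [2024] met a path-specific version of it in a covariance decomposition that keeps confounding as a single term, and Le *et al.* [2026] study the signs of recanting-twin effects. The last three works concern causal paths, where the difficulty is identification. The obstacle found here concerns spurious paths, and it is present even when the SCM is known.

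Our contributions are: (1) a decomposition over treks with the correct signs in every finite Markovian model (Thm. 1); (2) a model in which no additive decomposition over paths has the correct signs (Thm. 2); (3) a necessary and sufficient graphical criterion for signing the paths $X\leftarrow Z\to Y$ (Thm. 3); (4) sufficient conditions for an exact non-linear form of Eq. 1 (Thm. 4).

## 2 PRELIMINARIES

Let $Z=(Z_1,\dots,Z_n)$ be covariates generated by a Markovian SCM [Pearl, 2000] with diagram $G$, listed in topological order. Thus $Z_i\leftarrow f_i(PA_i,U_i)$ with independent $U_i$. Each $Z_i$ has a finite domain $D_i\subset\mathbb R$. A *root* is a covariate without parents. We write $R$ for the set of roots and $R_i$ for the roots among the ancestors of $Z_i$. A node counts as its own ancestor and descendant.

Let $X\leftarrow f_X(Z,U_X)$ and $Y\leftarrow f_Y(X,Z,U_Y)$, and fix a treatment level $x^*$. Put $f(z)=E f_X(z,U_X)$ and $g(z)=Ef_Y(x^*,z,U_Y)$. The spurious covariance of Zhang and Bareinboim [2018, Def. 2] is

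$$\mathrm{Cov}(X,Y_{x^*})=\mathrm{Cov}(f(Z),g(Z)),$$

which we abbreviate to $\mathrm{Cov}(f,g)$. A mediator $W$ fits this setting as a covariate $W_{x^*}$ that $f$ ignores.

A spurious path has the form $X\leftarrow Z_i\cdots Z_j\to Y$, where $Z_i\cdots Z_j$ is a collider-free path in $G$. Let $\Pi_{ij}$ be the set of these paths. The only member of $\Pi_{ii}$ is the *fork* $X\leftarrow Z_i\to Y$. For $i\ne j$, the set $\Pi_{ij}$ is non-empty exactly when $R_i\cap R_j\neq\emptyset$, and we then write $i\sim j$.

A *trek* is a pair of directed paths, to $X$ and to $Y$, from a common covariate called its top. Discarding everything above the last shared node turns a trek into a spurious path.

## 3 THE SIGN RULE

We first say what the sign of a path is in a non-linear model.

**Definition 1 (Slope Interval).** For an edge $e$, let $I_e$ be the smallest interval containing every difference quotient of the head's mechanism in the tail's value, with all other arguments, including the noise, held fixed. For the edges into $X$ and $Y$ we use $f$ and $g$. For a path or trek $l$, let $I_l=\{\prod_{e\in l}\alpha_e:\alpha_e\in I_e\}$, with one factor for each traversal of an edge. We call $l$ *positive* if $I_l\subseteq[0,\infty)$ and *negative* if $I_l\subseteq(-\infty,0]$.

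The set $I_l$ is an interval. A path whose edges are all monotone has the product of their signs.

**Definition 2 (Path Decomposition).** Fix the covariate model. A path decomposition assigns a share $\phi_l(f,g)$ to each spurious path $l$, for all real functions $f,g$ on $\prod_i D_i$, such that:

- (D1) $\sum_l\phi_l(f,g)=\mathrm{Cov}(f,g)$.
- (D2) Each $\phi_l$ is linear in $f$ and in $g$.
- (D3) For $l\in\Pi_{ij}$, $\phi_l(f,g)=0$ if $f$ ignores $z_i$ or $g$ ignores $z_j$.

The additivity condition (D2) says that when a score is the sum of two sub-scores, a path's share is the sum of its two shares. By (D3), a path with a missing end edge receives nothing. The shares may depend on the full SCM and on arbitrary choices, such as an order.

**Property 1.** *For every order, the path-specific spurious covariances of Zhang and Bareinboim [2018, Def. 12] form a path decomposition.*

**Definition 3 (Sign Rule).** A decomposition obeys the *sign rule* if $\phi_l\ge0$ on every positive path and $\phi_l\le0$ on every negative path. It obeys the *fork rule* if this holds for the forks.

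We write $\phi_i$ for the share of the fork at $Z_i$. The fork rule asks only that a covariate that raises both $X$ and $Y$ receive a non-negative direct share.

Call $(f,g)$ *separated* if $f$ depends only on $z_S$ and $g$ only on $z_T$, where no $i\in S$ and $j\in T$ satisfy $i\sim j$. The sets $S$ and $T$ may overlap. For such a pair only forks can contribute, and this is the only constraint on their shares.

**Lemma 1.** *Let $\phi_1,\dots,\phi_n$ be bilinear forms such that $\phi_i(f,g)=0$ whenever $f$ or $g$ ignores $z_i$. They are the fork shares of a path decomposition if and only if*

$$\sum_i\phi_i(f,g)=\mathrm{Cov}(f,g)\quad\text{for every separated pair }(f,g). \tag{2}$$

*In that case, the decomposition can be chosen to agree with any given one whenever $f$ and $g$ are sums of one-variable functions.*

All proofs are in the Supplemental Material.

## 4 SIGNS ALONG TREKS

At the level of treks there is no obstacle. Let $\sigma_k^2=E\,\mathrm{Var}(Z_k\mid PA_k)$.

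**Theorem 1.** *In every covariate model there are shares $\phi_\tau(f,g)$, one for each trek $\tau$, that satisfy (D1)–(D3) with treks in place of paths, and*

$$\phi_\tau(f,g)\in\sigma^2_{top(\tau)}\,I_\tau .$$

*In particular, they obey the sign rule. They are identifiable when the observational distribution is positive.*

The argument is a signed form of the martingale method behind the correlation inequality of Harris [1960]. Compare also the covariance estimate of Föllmer [1982].

Collecting these shares by path gives a path decomposition, which equals Eq. 1 in linear models. The signs can be lost in this last step. A trek lying over a path reaches the top of that path twice, possibly by routes of opposite signs. In a linear model all these routes add up to $\mathrm{Var}(top(l))\ge0$. We show next that nothing can replace this cancellation in general.

## 5 SIGNS ALONG PATHS

**Definition 4 (Unanimity Model).** In the unanimity model on $G$, the roots are independent Bernoulli($p$) variables. Every other covariate has domain $\{-1,0,1\}$. It equals $1$ if all its parents equal $1$, equals $0$ if all its parents equal $0$, and equals $-1$ otherwise.

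The *triangle* is the diagram with roots $A_1,A_2,A_3$ and colliders $A_i\to B_k\leftarrow A_j$ for $\{i,j,k\}=\{1,2,3\}$. Its unanimity model has a *monotone version*, with three more covariates:

$$C_k\leftarrow\min(A_i,A_j),\qquad B_k\leftarrow\begin{cases}1&\text{if }C_k=1,\\ -\max(A_i,A_j)&\text{otherwise.}\end{cases}$$

The law of $(A,B)$ is unchanged, and every edge is now monotone.

A *conjunction* is a product of indicators $1\{z_j\ge c\}$ or $1\{z_j\le c\}$, with at most one factor for each coordinate. It is monotone in each argument.

**Theorem 2 (Impossibility).** *Let $0<p<1/4$. In the unanimity model on the triangle, and in its monotone version, every path decomposition violates the fork rule for some conjunctions $f$ and $g$.*

Thus the failure occurs with binary $X$ and $Y$, in a model where every path has a definite sign.

The idea of the proof is as follows. Take $g=A_1A_2A_3$. Non-negative fork shares then describe a way of switching the three roots on, one at a time. This is the argument by which additive monotone attributions become mixtures of orders [Weber, 1988]. Whichever root $A_k$ comes second is switched on while $B_k=-1$. But $A_k$ is independent of $B_k$, and the fork rule for this pair allows only a small weight on that event.

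## 6 A GRAPHICAL CRITERION

The triangle is one instance of a general pattern.

**Definition 5 (Asteroidal Triple).** Three roots form an asteroidal triple if deleting any one of them, together with its descendants, leaves the other two connected when edge directions are ignored.

Even a tree can contain one. An example is the diagram with edges $C\to B_k\leftarrow A_k$ for $k=1,2,3$.

**Theorem 3 (Graphical Criterion).** *For a diagram $G$ with $n$ nodes, the following are equivalent.*

1. *Every covariate model with diagram $G$ has a path decomposition obeying the fork rule.*
2. *The unanimity model on $G$ has one, for some $0<p<n^{-3}$.*
3. *The roots can be ordered so that every set $R_i$ is consecutive.*
4. *$G$ has no asteroidal triple.*

The equivalence of 3 and 4 is a theorem of Tucker [1972]. Condition 3 can be tested in polynomial time, and the test returns the order [Booth and Lueker, 1976].

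Given that order, the fork shares are explicit. Write $j\prec i$ if $R_j$ lies entirely before $R_i$. Let $\bar f_i(z_{\prec i},z_i)$ be the average of $f$ over the joint marginal law of the remaining covariates, and define $\bar g_i$ likewise. Then

$$\phi_i(f,g)=E\,\mathrm{Cov}\big(\bar f_i(Z_{\prec i},Z_i),\ \bar g_i(Z_{\prec i},Z_i)\ \big|\ Z_{\prec i}\big). \tag{3}$$

Applying Lem. 1 to the decomposition of Sec. 4 completes these shares to a path decomposition that equals Eq. 1 in linear models.

The impossibility does not depend on deterministic mechanisms. Also, the criterion is necessary for the full sign rule but is not sufficient for it.

**Corollary 1.** *(a) The fork rule is unattainable in some model on the triangle whose distribution is strictly positive. (b) The sign rule is unattainable in some model whose diagram has no asteroidal triple.*

## 7 RECOVERING WRIGHT'S FORMULA

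We now give conditions under which the full sign rule holds, together with the product form of Eq. 1. They are checked one node at a time.

**Definition 6 (Coherent and Mild Nodes).** A covariate is *coherent* if every edge into it is monotone, and any two directed paths into it that share only their first and last nodes are both positive or both negative. A covariate $Z_k$ is *mild* if some distribution $\nu$ satisfies

$$|P(b\mid do(pa_k))-\nu(b)|\le(\sqrt2-1)\,\nu(b)\qquad\text{for all }b\in D_k\text{ and all }pa_k .$$

Roots are coherent. A binary covariate whose risk stays in $[0.3,0.7]$, or in $[0.03,0.07]$, is mild however its parents interact. No condition is placed on $f$ or $g$.

**Theorem 4 (Mean-Value Form of Wright's Formula).** *If every covariate is coherent or mild, there is a path decomposition such that, for all $f$, $g$ and $l$,*

$$\phi_l(f,g)=\mathrm{Var}(top(l))\prod_{e\in l}\alpha_{l,e}\qquad\text{for some }\alpha_{l,e}\in I_e .$$

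*In particular, it obeys the sign rule, and*

$$\sum_l\mathrm{Var}(top(l))\min I_l\ \le\ \mathrm{Cov}(X,Y_{x^*})\ \le\ \sum_l\mathrm{Var}(top(l))\max I_l. \tag{4}$$

Both covariates in the example of Sec. 1 are coherent, so its negative share can be repaired. Eq. 4 can determine the direction of confounding when the spurious paths have conflicting signs, a case that qualitative sign rules leave open. When all mechanisms are increasing, it is closely related to the inequality of Newman [1980] for associated variables.

## 8 CONCLUSIONS

Wright's sign rule extends to the treks of every finite Markovian model, but no additive decomposition extends it to their paths in general (Thms. 1–2). For forks, the only obstruction is an asteroidal triple of roots (Thm. 3). When each covariate is coherent or mild, the whole of Wright's formula survives (Thm. 4). We have not found an exact criterion for the full sign rule or for semi-Markovian covariates. We also do not know whether Eq. 4 holds without the conditions of Thm. 4.

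# Supplemental Material

## 1 PROOFS

We write $\partial_i$ for the difference quotient between consecutive values of $z_i$.

*Proof of Property 1.* (D1) is Thm. 4 of Zhang and Bareinboim [2018]. Each of their trek terms is the covariance of a difference of two evaluations of $f_X$ with a difference of two evaluations of $f_Y$. The covariate arguments of these evaluations do not depend on $f_X$ or $f_Y$, and $U_X,U_Y$ average out. This gives (D2). If the left leg ends in $Z_i\to X$, the two evaluations of $f_X$ differ only in argument $i$, and likewise on the right. This gives (D3). ∎

*Proof of Lemma 1.* Necessity follows from (D1) and (D3).

For sufficiency, take any path decomposition $\psi$ and put $\rho=\sum_i(\psi_i-\phi_i)$. This bilinear form vanishes on separated pairs. Let $E_i$ average coordinate $i$ over the law of $Z_i$. Use the Hoeffding expansion $f=\sum_Sf_S$, where

$$f_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i\,f .$$

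The term $f_S$ depends only on $z_S$, and it is zero if $f$ ignores some $z_i$ with $i\in S$.

Let $\Pi(S,T)$ be the union of the sets $\Pi_{ij}$ over $i\in S$, $j\in T$, $i\neq j$. If it is empty, then $\rho(f_S,g_T)=0$. Give the forks the shares $\phi_i$, and give every other path the share

$$\phi_l(f,g)=\psi_l(f,g)+\sum_{(S,T):\ l\in\Pi(S,T)}\frac{\rho(f_S,g_T)}{|\Pi(S,T)|}.$$

The corrections add up to $\rho(f,g)$, so (D1) holds. (D2) and (D3) are immediate.

If $f$ and $g$ are sums of one-variable functions, only sets of size at most one occur. Every fork share of $(f_S,g_T)$ then vanishes unless $S=T=\{i\}$. In that case $\phi_i$ and $\psi_i$ both equal $\mathrm{Cov}(f_S,g_T)$, by Eq. 2. Hence $\phi=\psi$ on $(f,g)$. ∎

Thms. 1 and 4 are proved by adding one covariate at a time. For a function $h(z;z')$ of two configurations of the first $n$ covariates, let

$$\Gamma_n(h)=Eh(Z;Z)-Eh(Z;Z'),$$

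where $Z'$ is an independent copy of $Z$. For $h=f(z)g(z')$ this is $\mathrm{Cov}(f,g)$.

Write $\partial_j'$ for the difference quotient in $z'_j$. For an interval $I$, let $\mathcal A_{ij}(I)$ be the set of functionals

$$h\mapsto E[\xi\,\partial_i\partial_j'h(\zeta)],$$

where $\xi\in I$ is random, $\zeta$ is a random entry of the array $\partial_i\partial'_jh$, and their joint law does not depend on $h$. Put $I_{in}=I_{Z_i\to Z_n}$, or $I_{in}=\{0\}$ if that edge is absent.

For a configuration $z$ of the first $n-1$ covariates, let $P_z$ be the law of $f_n(z,U_n)$. We use two couplings of such laws. The *plain* coupling is $\pi(P,P')=P\otimes P'$. If $Z_n$ is mild, we may also use the *split* coupling

$$\pi(P,P')=P\otimes\nu+\nu\otimes P'-\nu\otimes\nu+\delta^2(\mathrm{diag}\,\nu-\nu\otimes\nu),\qquad\delta=\sqrt2-1 .$$

Here $\mathrm{diag}\,\nu$ is the law of $(b,b)$ for $b\sim\nu$. The split coupling has marginals $P$ and $P'$. It is non-negative, because it dominates $(1-2\delta-\delta^2)\,\nu\otimes\nu=0$. It contains no product of $P$ with $P'$, and this is what removes the treks that meet at $Z_n$. For either coupling, put

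$$\tilde h(z;z')=\sum_{b,b'}\pi(P_z,P_{z'})(b,b')\,h(z,b;z',b').$$

**Lemma 2.** *(a) The functional $N(h)=\Gamma_n(h)-\Gamma_{n-1}(\tilde h)$ is a non-negative combination of the entries of $\partial_n\partial'_nh$. For the plain coupling, its total weight is $\sigma_n^2$.*

*(b) For $i,j<n$, each entry of $\partial_i\partial_j'\tilde h$ is a sum of four functionals of $h$, lying respectively in*

$$\mathcal A_{ij}(\{1\}),\qquad\mathcal A_{nj}(I_{in}),\qquad\mathcal A_{in}(I_{jn}),\qquad\mathcal A_{nn}(I_{in}I_{jn}).$$

*For the split coupling, the fourth is zero.*

*Proof.* (a) Let $Z$ and $Z'$ here consist of the first $n-1$ covariates. Then

$$N(h)=E\sum_{b,b'}\big[\mathrm{diag}\,P_Z-\pi(P_Z,P_Z)\big]h(Z,b;Z,b')+E\sum_{b,b'}\big[\pi(P_Z,P_{Z'})-P_Z\otimes P_{Z'}\big]h(Z,b;Z',b').$$

Each bracket is a signed measure with zero marginals. By summation by parts (Hoeffding's identity), it acts as a combination of entries of $\partial_n\partial_n'h$. The weights are the values of its cumulative distribution function, multiplied by the gap lengths. It suffices to show that these values are non-negative.

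For the first bracket this holds because the diagonal coupling has the largest distribution function among all couplings. The second bracket is zero for the plain coupling. For the split coupling it equals

$$\delta^2(\mathrm{diag}\,\nu-\nu\otimes\nu)-(P-\nu)\otimes(P'-\nu).$$

Let $F,F_P,F_{P'}$ be the distribution functions of $\nu,P,P'$. At $(s,t)$ with $s\le t$, the cumulative value is

$$\delta^2F(s)(1-F(t))-(F_P-F)(s)\,(F_{P'}-F)(t).$$

Mildness gives $|F_P-F|\le\delta\min(F,1-F)$, and the same for $P'$, so this is non-negative. The case $s>t$ is symmetric. The total weight is found by taking $h=z_nz_n'$.

(b) An entry compares configurations $z^0,z^1$, a gap $\Delta$ apart in coordinate $i$, and $z'^0,z'^1$, a gap $\Delta'$ apart in coordinate $j$. For $s,t\in[0,1]$, interpolate the laws linearly, obtaining $P^s$ and $P'^t$. Interpolate the four arrays $h(z^a,\cdot\,;z'^c,\cdot)$, $a,c\in\{0,1\}$, bilinearly, obtaining $h^{s,t}$. The entry is the integral over the unit square of

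$$\frac1{\Delta\Delta'}\,\frac{\partial^2}{\partial s\,\partial t}\sum_{b,b'}\pi(P^s,P'^t)\,h^{s,t}=\frac1{\Delta\Delta'}\sum_{b,b'}\big(\pi h_{st}+\pi_sh_t+\pi_th_s+\pi_{st}h\big),$$

where subscripts denote derivatives.

The first term is an average of entries of $\partial_i\partial_j'h$, since $\pi$ is a probability distribution.

In the second term, $\pi_s=(P^1-P^0)\otimes\lambda$, where $\lambda$ is the probability distribution $P'^t$ or $\nu$. For any function $k$ on $D_n$,

$$\frac1\Delta\sum_b(P^1-P^0)(b)\,k(b)=\frac1\Delta E\big[k(f_n(z^1,U_n))-k(f_n(z^0,U_n))\big]=E[\xi\,\partial_nk(\zeta)].$$

Here $\xi=(f_n(z^1,U_n)-f_n(z^0,U_n))/\Delta$ lies in $I_{in}$, and $\zeta$ is one of the gaps between the two values of $f_n$, drawn in proportion to its length. So the second term lies in $\mathcal A_{nj}(I_{in})$. The third is symmetric.

Finally, $\pi_{st}=(P^1-P^0)\otimes(P'^1-P'^0)$ for the plain coupling, and we apply the same identity in both arguments. For the split coupling, $\pi_{st}=0$. ∎

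*Proof of Theorem 1.* Consider treks inside $G$, whose legs end at $Z_i$ and $Z_j$ and may have length zero. We claim that

$$\Gamma_n=\sum_\tau\sigma_{top(\tau)}^2L_\tau,\qquad L_\tau\in\mathcal A_{ij}(I_\tau).$$

This holds for $n=0$, since $\Gamma_0=0$. Use the plain coupling, apply the claim for $n-1$ to $\tilde h$, and expand by Lem. 2(b). Each old trek yields four terms: itself, its extension to $Z_n$ on the left, its extension on the right, and its extension on both sides. An extension along an absent edge contributes zero. By Lem. 2(a), $N$ supplies the trivial trek at $Z_n$. Every trek occurs exactly once, which proves the claim.

Now take $h=f(z)g(z')$, so that $\partial_i\partial_j'h=\partial_if\cdot\partial_jg$. The resulting shares satisfy (D1)–(D3). Each is $\sigma^2_{top}$ times an average of points in the slope interval of the trek extended to $X$ and $Y$. The shares depend only on the laws $P_z$ and on $f$ and $g$. Under positivity these are observational conditional laws and means. ∎

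To prove Thms. 2 and 3, consider the unanimity model on $G$, with $m$ roots. Let $O\subseteq R$ be the random set of roots equal to $1$. Say that $Q\subseteq R$ *splits* $R_t$ if $\emptyset\ne Q\cap R_t\neq R_t$. By induction, $Z_t=1$ exactly when $R_t\subseteq O$, and $Z_t=-1$ exactly when $O$ splits $R_t$.

A step from $Q$ to $Q\cup\{d\}$ is *bad* if $Q$ splits some $R_t$ with $d\notin R_t$. Let $\mathcal Q$ be the family of sets reachable from $\emptyset$ without a bad step. Then $R\in\mathcal Q$ if and only if condition 3 of Thm. 3 holds.

**Lemma 3.** *In the unanimity model, let $\phi_1,\dots,\phi_n$ be forms as in Lem. 1 that satisfy Eq. 2 and obey the fork rule on conjunctions. If $R\notin\mathcal Q$, then*

$$P(O\in\mathcal Q)\le(1-p)\sum_{t\notin R}|R\setminus R_t|\;P(Z_t=-1). \tag{5}$$

*Proof.* Fix a root $d$, and let $N_d$ be the set of its non-descendants. No $j\in N_d$ satisfies $j\sim d$. For functions $h,h'$ of $z_{N_d}$, put

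$$K_d(h,h')=\phi_d(z_dh,\ z_dh').$$

This form is non-negative on conjunctions. If $f$ and $g$ depend only on $(z_d,z_{N_d})$, then $\phi_d(f,g)=K_d(\partial_df,\partial_dg)$.

*Step 1: $K_d(h,h')=0$ if $h$ or $h'$ vanishes almost surely.* By symmetry, suppose that $h$ does.

First let $h$ and $h'$ be conjunctions. The function $1-h'$ is a sum of conjunctions, one for each factor of $h'$ that can be the first to fail. The pair $(z_dh,z_d)$ is separated, and only the fork at $d$ contributes to it. Hence

$$0\le K_d(h,h')\le K_d(h,1)=\mathrm{Cov}(z_dh,\ z_d)=0.$$

Conjunctions span all functions, so this extends to every $h'$.

It remains to write an almost surely zero $h$ as a combination of almost surely zero conjunctions. Fix the values of the roots in $N_d$. They determine a configuration $v$ of $Z_{N_d}$ that has positive probability. In each non-root coordinate $j$, the constant $1$ and the threshold indicators that fail at $v_j$ form a basis. Expand $h$ in the product basis. The constant term is $h(v)=0$. Every other term, multiplied by the indicator of the fixed root values, is a multiple of an almost surely zero conjunction.

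*Step 2: the root shares form a flow.* Let $g_0=\prod_{r\in R}z_r$. For $Q\subseteq R\setminus\{d\}$, let $1_Q$ indicate that, among the roots other than $d$, exactly those in $Q$ equal $1$. Put

$$J_d(Q)=p^{-m}K_d(1_Q,\partial_dg_0)\ge0.$$

For any function $F$ of the roots, viewed as a function of $O$, the pair $(F,g_0)$ is separated. Its covariance is $p^m(F(R)-EF(O))$. So Eq. 2 gives

$$F(R)-EF(O)=\sum_{d\in R}\ \sum_{Q\subseteq R\setminus\{d\}}J_d(Q)\,\big[F(Q\cup\{d\})-F(Q)\big]. \tag{6}$$

*Step 3: bad steps carry little flow.* Let $t$ be a non-root with $d\notin R_t$, and put

$$f=1\{z_d=0\}\,1\{z_t=-1\},\qquad g_t=1\{z_t=1\}\prod_{r\in R\setminus R_t}z_r .$$

These conjunctions form a separated pair. Since $f$ is non-increasing and $g_t$ is non-decreasing, all fork shares are at most zero. Also $fg_t=0$. Therefore

$$-\phi_d(f,g_t)\le-\mathrm{Cov}(f,g_t)=(1-p)\,P(Z_t=-1)\,p^m .$$

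The left side equals $K_d(1\{z_t=-1\},\partial_dg_t)$. Almost surely, $\partial_dg_t=\partial_dg_0$, and $1\{z_t=-1\}$ is the sum of the $1_Q$ over the sets $Q$ that split $R_t$. By Step 1,

$$\sum_{Q\text{ splits }R_t}J_d(Q)\le(1-p)\,P(Z_t=-1). \tag{7}$$

*Step 4.* Apply Eq. 6 to $F(Q)=1\{Q\notin\mathcal Q\}$. The left side is $P(O\in\mathcal Q)$. The positive terms on the right come from steps that leave $\mathcal Q$, and all of these are bad. Summing Eq. 7 over $t$ and $d$ gives Eq. 5. ∎

*Proof of Theorem 2.* Suppose a decomposition obeys the fork rule on conjunctions. In the triangle, every step from a one-element set is bad. So $\mathcal Q$ consists of the sets of size at most one. With $q=1-p$, we have $P(B_k=-1)=2pq$, and Eq. 5 reads

$$q^3+3pq^2\le6pq^2 .$$

This forces $p\ge1/4$, a contradiction.

In the monotone version, restrict $f$ and $g$ to functions of $(A,B)$. These six variables have the same law and the same relation $\sim$ as before, and the forks at the $C_k$ receive zero. Lem. 3 therefore applies to the other six fork shares. ∎

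*Proof of Theorem 3.* The implication $1\Rightarrow2$ is immediate.

$2\Rightarrow3$. Suppose that 3 fails. We have $P(O\in\mathcal Q)\ge P(O=\emptyset)\ge1-mp$ and $P(Z_t=-1)\le mp$. So Eq. 5 gives

$$1\le p\,\big(m+(n-m)m^2\big)\le pn^3,$$

contrary to the choice of $p$.

$3\Rightarrow1$. Define $\phi_i$ by Eq. 3. It is bilinear, and it vanishes if $f$ or $g$ ignores $z_i$. Sets of covariates with no common ancestor are independent, so $Z_i$ is independent of $Z_{\prec i}$. If $f$ and $g$ are monotone in $z_i$, then $\bar f_i$ and $\bar g_i$ are monotone in the same directions. Two non-decreasing functions of one real variable have non-negative covariance, so the fork rule holds. By Lem. 1, it remains to check Eq. 2.

Let $(f,g)$ be separated, with sets $S$ and $T$, and put $C=S\cap T$. The vectors $Z_{S\setminus C}$ and $Z_{T\setminus C}$ and the variables $Z_i$ for $i\in C$ have pairwise disjoint ancestor sets. They are therefore mutually independent. With $\hat f=E[f\mid Z_C]$ and $\hat g=E[g\mid Z_C]$, it follows that $\mathrm{Cov}(f,g)=\mathrm{Cov}(\hat f,\hat g)$.

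Only the forks in $C$ have non-zero shares. Fix $i\in C$. For every other $j\in S\cup T$, the set $R_j$ is consecutive and disjoint from $R_i$, so either $j\prec i$ or $i\prec j$. In particular, $\prec$ totally orders $C$. The covariates after $i$ are independent of $(Z_{\prec i},Z_i)$. Hence $\bar f_i=E[f\mid Z_{\prec i},Z_i]$, and the same holds for $\bar g_i$.

Let $C_i=\{j\in C:j\prec i\}$. Apart from $(Z_{C_i},Z_i)$, the function $\bar f_i$ depends only on $Z_{S\setminus C}$, and $\bar g_i$ depends only on $Z_{T\setminus C}$. Averaging out these two independent vectors gives

$$\phi_i(f,g)=E\,\mathrm{Cov}\big(E[\hat f\mid Z_{C_i},Z_i],\ E[\hat g\mid Z_{C_i},Z_i]\ \big|\ Z_{C_i}\big).$$

By the law of total covariance, these terms sum to $\mathrm{Cov}(\hat f,\hat g)$.

$3\Leftrightarrow4$. Tucker [1972] proves the following for a family of subsets of a finite set. The elements can be ordered so that every subset is consecutive if and only if there are no three elements of which each two are linked by a chain of intersecting subsets avoiding the third.

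Apply this to the sets $R_t$. If $c\notin R_t$, then $Z_t$ and its ancestors form a connected subgraph containing no descendant of $c$. So a chain avoiding $c$ gives a connection that avoids the descendants of $c$. Conversely, along such a connection, adjacent nodes have nested non-empty root sets that omit $c$. These sets form a chain. ∎

*Proof of Corollary 1.* Suppose $\Pi_{ij}=\{l\}$, where $l$ has only non-decreasing edges between $Z_i$ and $Z_j$, and suppose $\phi_l$ has the required signs. Let $|\partial_if|\le a$ and $|\partial_jg|\le b$. Then $\phi_l(az_i\pm f,\ bz_j\pm g)\ge0$ for all four choices of signs. Adding these inequalities in pairs gives

$$|\phi_l(f,g)|\le ab\,\phi_l(z_i,z_j)=ab\,\mathrm{Cov}(Z_i,Z_j). \tag{8}$$

This applies in particular to forks. Start from the unanimity model on the triangle with $p=1/5$.

(a) With probability $\eta$, independently for each $k$, replace $B_k$ by a uniform draw from $\{-1,0,1\}$. The distribution is now strictly positive. Suppose the fork rule were attainable along a sequence $\eta\to0$. By Eq. 8, the fork shares would have a convergent subsequence. Its limit satisfies Eq. 2 and the fork rule in the unperturbed model. By Lem. 1, this contradicts Thm. 2.

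(b) Instead, set $B_k=A_k$ with probability $\eta$. This adds the non-decreasing edges $A_k\to B_k$. Every non-root now has $R_t=R$, so there is no asteroidal triple. The new edge is the only unblocked path between $A_k$ and $B_k$, and $\mathrm{Cov}(A_k,B_k)=\eta p(1-p)$.

Suppose the sign rule were attainable along a sequence $\eta\to0$. By Eq. 8, the shares of the six paths with end covariates $A_k$ and $B_k$ tend to zero. For a pair that is separated in the triangle, only these paths and the forks contribute. A subsequential limit of the fork shares gives the same contradiction as in (a). ∎

*Proof of Theorem 4.* We claim that

$$\Gamma_n=\sum_l\mathrm{Var}(top(l))\,L_l,\qquad L_l\in\mathcal A_{ij}(I_l),$$

where $l$ ranges over the collider-free paths in $G$ from $Z_i$ to $Z_j$, for all $i$ and $j$, including single nodes. This holds for $n=0$.

Use the split coupling if $Z_n$ is mild, and the plain coupling otherwise. Apply the claim for $n-1$ to $\tilde h$, and expand by Lem. 2(b). Among the first $n$ covariates, $Z_n$ has no children, so it can only be an endpoint of a collider-free path. The first three kinds of terms therefore give every such path exactly once, except for the single node $Z_n$. Extending a path to $Z_n$ leaves its top unchanged.

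What remains is $N$, together with the terms of the fourth kind. If $Z_n$ is mild, the latter vanish. Otherwise $Z_n$ is coherent, and each has coefficients in $I_{in}I_lI_{jn}$. The path $l$ and the two edges into $Z_n$ form either one edge taken twice, or two directed paths that share only their first and last nodes. By coherence, $I_{in}I_lI_{jn}\subseteq[0,\infty)$.

In both cases, the remainder is a non-negative combination of the entries of $\partial_n\partial'_nh$. To find its total weight, take $h=z_nz_n'$. All other terms then vanish, so the weight is $\Gamma_n(h)=\mathrm{Var}(Z_n)$. This proves the claim.

Finally, take $h=f(z)g(z')$. The shares satisfy (D1)–(D3), and the share of a spurious path $l$ is $\mathrm{Var}(top(l))$ times an average of points of $I_l$. Since $I_l$ is an interval, this average lies in $I_l$ and is therefore a product $\prod_{e\in l}\alpha_{l,e}$ with $\alpha_{l,e}\in I_e$. Summing over $l$ gives Eq. 4. ∎
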